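# How Small Can the Clusters Be? Optimal Version Age in Hierarchical Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source updates $n$ nodes, which gossip as Poisson processes with fixed rates. The nodes are divided into clusters of at most $k$ nodes, the clusters form a tree, and links between clusters point from parent to child. We ask how fresh such a hierarchy can be when its depth, its cluster topologies and its link rates are all free. We take unit gossip rate per node, unit version rate and a fixed source rate. For every $\eta>0$ and all large $k$, we show that the minimum average version age exceeds $\log n$ by
$$(1\pm\eta)\,\frac{\pi^2}{2}\,\frac{\log n}{\log^2 k},$$
up to an additive constant that depends on neither $n$ nor $k$. Hence, a hierarchy can match the age $\log n+O(1)$ of the fully connected network if and only if $\log k=\Omega(\sqrt{\log n})$. The converse rests on a lower bound for arbitrary networks in which every node can be reached from only a limited number of nodes. In the matching design, all nodes of a parent cluster jointly serve as heads of its child clusters. We also show that with one head per cluster, an age of $\log n+O(1)$ requires clusters of size $n^{1-o(1)}$.

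## I. Introduction

Age of information [1] quantifies how outdated the knowledge of a receiver is. When the source changes only at discrete times, a natural variant is the version age [2], [3], which is the number of source changes that the receiver has yet to learn about.

Reference [2] studies version age in networks where nodes push their stored versions to each other at Poisson times. It shows that the fully connected network on $n$ nodes has age $\log n+O(1)$ in normalized units. Later works treat grids and generalized rings [4] and random graphs [5]. Reference [6] identifies the age with a first passage time, and determines it up to constant factors on bounded-degree graphs. A survey is given in [7].

Clustered networks are studied by Buyukates, Bastopcu and Ulukus [8]. They observe that fully connected clusters of size $n/\log n$, each served by one cluster head, retain an age of $O(\log n)$. The size can be reduced to $n/\log^2n$ if the heads form a ring. They also stack ring clusters of size $n^{1/h}$ into $h$ levels and obtain an age of $O(n^{1/(2h)})$. Clustered networks whose rates react to the current ages are considered in [9], [10]. Our rates are fixed, as in [2], [8].

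These results evaluate given architectures. In this work, we treat the cluster size as the resource and optimize everything else: *what is the least version age of a hierarchy whose clusters have at most $k$ nodes?* Scaling laws cannot answer this question, since even a ternary tree, which has $k=1$, achieves about $3\log_3n\approx2.73\log n$. The only converse we know of for all topologies is the elementary bound $\log n-O(1)$, which does not involve $k$.

We show that, for large $k$, the unavoidable relative loss is asymptotically $\pi^2/(2\log^2k)$. The estimate is accurate enough to locate the cluster size at which the additive loss becomes bounded, namely $e^{\Theta(\sqrt{\log n})}$. This is smaller than every power of $n$. We also show that the use of one head per cluster, which is common to all the architectures in [8], rules out this performance. Table I summarizes the results.

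| Hierarchy | Average age minus $\log n$ | Cluster size for a bounded difference |
|---|---|---|
| any with one head per cluster | at least $(1-\eta)\frac{\log\log k}{2\log k}\log\frac nk-C$ | $k=n^{1-o(1)}$ is necessary |
| optimal | $(1\pm\eta)\frac{\pi^2\log n}{2\log^2k}\pm C$ | $\log k=\Omega(\sqrt{\log n})$ is necessary and sufficient |

*Table I. Results for $n\ge k\ge k_0$. Here $k_0$ and $C$ depend only on $\eta$ and the source rate.*

Corrections of order $1/\log^2N$ were predicted by Brunet and Derrida [11] for fronts of $N$ particles, and proved for branching with selection in [12]. The closest mathematical precedent is the work of Ding, Sun and Wilson [13], where the factor $1+\pi^2/(2\log^2N)$ appears in the minimum mean-weight cycle of a random complete graph. From [13] and its predecessors [14], [15], we borrow the idea of excluding very fast subpaths and applying moment methods to the paths that remain. A branch of our design is a chain of complete bipartite graphs, and the leading-order speed of homogeneous chains of this type is found in [16].

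Those works concern specific homogeneous models. Our converse must hold for every topology and every choice of rates. We obtain it by measuring delays against a Green function of the network, and by using a confinement estimate that is uniform over all moving windows.

Section II gives the model. Section III proves the converse, and Section IV gives the matching design. Section V treats one head per cluster, and Section VI concludes.

## II. Network Model and the Version Age Metric

There is a source $s$ and there are $n$ nodes. New versions arise at the source as a Poisson process of rate $\lambda_e$. Each link $(u,v)$ carries the version stored at $u$ to $v$ as an independent Poisson process of rate $\lambda_{uv}>0$, and $v$ keeps the newer version. No link enters the source. The total outgoing rate is at most $\lambda_s$ at the source and at most $\lambda$ at each node.

Let $\Delta_v$ be the limiting expected number of versions by which $v$ trails the source, and let $\bar\Delta=\frac1n\sum_v\Delta_v$. We set $\lambda=\lambda_e=1$. In general, all ages are multiplied by $\lambda_e/\lambda$, and $\lambda_s$ is replaced by $\lambda_s/\lambda$. Logarithms are natural.

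A *$k$-hierarchy* is a network whose nodes are partitioned into clusters of size at most $k$, subject to two conditions:

- The clusters, together with the root $\{s\}$, form a rooted tree.
- Every link lies within a cluster, or goes from a cluster (or the root) to one of its children.

Let $\Delta^*(n,k)$ be the infimum of $\bar\Delta$ over all $k$-hierarchies with $n$ nodes. It is nonincreasing in $k$. A hierarchy is *single-headed* if, for each cluster $c$, all links entering $c$ start at one node or at the source. This head is denoted by $h(c)$. The hierarchical networks of [8] are single-headed.

Give each link $e$ an independent exponential *delay* $X_e$ with the rate of that link. Let $T_v$ be the least total delay of a path from $s$ to $v$. By [6, Theorem 2] and the remark on version age in [6, Section 1.1],
$$\Delta_v=\mathbb E[T_v].\tag{1}$$
We say that $v$ is *reached* at time $T_v$. We assume that every node can be reached, since otherwise its age is infinite.

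Walks may repeat nodes, while paths may not. For a walk $\gamma$, let $|\gamma|$ be its number of links and $r(\gamma)$ the product of their rates. The sum of $r(\gamma)$ over the walks of a given positive length is at most $1$ for walks from a node, and at most the source rate for walks from $s$.

Throughout, $\xi_1,\xi_2,\ldots$ are independent unit exponentials and $S_j=\xi_1+\dots+\xi_j$. The delay vector $X$ of a path $\gamma$ with $j$ links has density at most $r(\gamma)$. Thus, for $\theta>0$ and a Borel set $E\subset\mathbb R_+^j$,
$$\mathbb P(\theta X\in E)\le r(\gamma)\theta^{-j}\operatorname{vol}(E)=r(\gamma)\theta^{-j}\,\mathbb E\big[e^{S_j};(\xi_1,\dots,\xi_j)\in E\big].\tag{2}$$
In particular, the total delay of $\gamma$ is at most $t$ with probability at most $r(\gamma)t^j/j!$.

We use three classical facts about a standard Brownian motion $W$.

- **(B1)** For fixed $A$ and $D\to\infty$, there is a coupling under which $\sup_{t\le AD^2}|S_{\lfloor t\rfloor}-\lfloor t\rfloor-W_t|/D\to0$ in probability. This is Donsker's theorem with Skorokhod's representation.
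- **(B2)** For every deterministic function $f$,
$$\mathbb P\big(|W_t-f(t)|\le w/2\text{ for all }t\le T\big)\le\tfrac4\pi e^{-\pi^2T/(2w^2)}.$$
For $f=0$, this is the usual exit-time bound. The general case follows on refining time grids from Anderson's inequality [17], which says that translating a symmetric convex set cannot increase its centered Gaussian measure.
- **(B3)** Let $I$ be an open interval of length $w$. The probability that $W$ stays in $I$ up to time $T\ge1$ and ends in a given open subinterval is at least a positive constant times $e^{-\pi^2T/(2w^2)}$. This holds uniformly over starting points in a compact subset of $I$.

The letter $C$ denotes constants that may change from line to line. They never depend on the network or on $n$, $k$ or $K$.

## III. Version Age with Few Upstream Nodes

A node $u$ is *upstream* of $v$ if there is a path from $u$ to $v$, where $u=v$ is allowed. If $v$ has at most $K$ upstream nodes, it is unlikely that any path among them gains much more than $\log K$ on a suitable schedule. The fastest path to $v$ must then stay within a window of width about $\log K$. We first quantify the cost of staying in such a window.

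### A. The Cost of Confinement

Call a sequence $y_0=0,y_1,\dots,y_j$ *$D$-confined* if $\max_iy_i\le2D$ and $y_i-y_{i'}<D$ for all $i<i'$. Let $p_j(D)$ be the supremum, over deterministic $f_0=0,f_1,\dots,f_j$, of the probability that $(S_i-f_i)_{i\le j}$ is $D$-confined.

**Lemma 1.** *For every $0<\alpha<\pi^2/2$, there are $C$ and $D_0$ such that $p_j(D)\le Ce^{-\alpha j/D^2}$ for all $j\ge0$ and $D\ge D_0$.*

**Proof:** We use a block argument of the kind standard for small deviations [18]. Choose an integer $q$ and a number $\alpha'$ with
$$\alpha<\alpha'<\alpha'':=\frac{\pi^2}{2(1+3/q)^2}.$$
Fix $A$ so large that $\frac4\pi(q+1)e^{-\alpha''A}<e^{-\alpha'A}$. Split the steps into $m=\lfloor j/B\rfloor$ blocks of length $B=\lceil AD^2\rceil$, ignoring the remainder. Call a block *narrow* if the range of $y_i=S_i-f_i$ over it, including its initial value, is at most $(1+1/q)D$. These events are independent across blocks.

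Relative to its initial value, a narrow block lies in one of the $q+1$ intervals of length $(1+2/q)D$ whose left endpoints are $-D/q,\dots,-(q+1)D/q$. By (B1), outside an event of probability $o(1)$, the coupled Brownian motion then stays in one of $q+1$ deterministic moving windows of width $(1+3/q)D$. By (B2), a block is narrow with probability at most $e^{-\alpha'A}$ for large $D$, uniformly in $f$.

The running maximum of a confined sequence rises by at most $2D$ in total. It therefore rises by more than $D/q$ in at most $2q$ blocks. In any other block, all values lie in $(M-D,M+D/q]$, where $M$ is the running maximum at the start of the block. Such a block is narrow. Hence,
$$p_j(D)\le(m+1)^{2q}e^{-\alpha'A(m-2q)}.$$
The claim follows, because $Am\ge(1-o(1))j/D^2-A$ and $\alpha'>\alpha$. ∎

### B. Version Age in Arbitrary Networks

The next theorem assumes no cluster structure. We write $\Lambda$ for the source rate, since we will apply it with different sources.

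**Theorem 1.** *For every $\eta\in(0,1)$, there are $K_0$ and $C$, depending only on $\eta$, with the following property. Consider any network with source rate at most $\Lambda$ and node rates at most $1$. Let $K\ge K_0$, and let $\mathcal V$ be a set of $N\ge1$ nodes, each with at most $K$ upstream nodes. Then*
$$\frac1N\sum_{v\in\mathcal V}\Delta_v\ge\left(1+(1-\eta)\frac{\pi^2}{2\log^2K}\right)\log\frac N\Lambda-C.$$

**Proof:** Fix $(1-\eta)\pi^2/2<\alpha_1<\alpha_2<\pi^2/2$, and put
$$\ell=\log K,\qquad D=\ell+6\log\ell,\qquad\varepsilon=\frac{\alpha_1}{\ell^2},\qquad\delta=\frac{\alpha_2-\alpha_1}{2\ell^2},\qquad\theta=e^{-\varepsilon}.$$
Since $D/\ell\to1$, Lemma 1 gives, for large $K$,
$$p_j:=p_j(D)\le Ce^{-(\varepsilon+2\delta)j}.\tag{3}$$

*Step 1: A schedule for each target.* For $v\in\mathcal V$, define
$$g_v(u)=\sum_{\text{walks }\gamma\text{ from }u\text{ to }v}r(\gamma)e^{-\delta|\gamma|},$$
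including the empty walk if $u=v$. Then $g_v(v)\ge1$. Concatenation of walks and the rate constraints give
$$\sum_{\gamma=(u_0,\dots,u_j)}r(\gamma)g_v(u_j)\le e^{\delta j}g_v(u_0),\qquad\sum_{v\in\mathcal V}g_v(s)\le\frac\Lambda\delta,\tag{4}$$
where $u_0$ and $j$ are fixed in the first sum.

Consider a path $(u_0,\dots,u_j)$ whose members are upstream of $v$ or equal to $s$. If its delays are $X_1,\dots,X_j$, define its *lags* by
$$y_i=\theta(X_1+\dots+X_i)-\log\frac{g_v(u_i)}{g_v(u_0)}.$$
The final lag of its subpath from $u_i$ to $u_{i'}$ is $y_{i'}-y_i$.

*Step 2: Large gains are rare.* Let $F_v$ be the event that some such path has final lag $y_j\le-D$. On $F_v$, choose one with the fewest links. Every proper subpath has final lag greater than $-D$. In particular, $y_i<y_j+D\le0$ for $0<i<j$, and $(y_0,\dots,y_{j-1})$ is $D$-confined.

In (2), the condition $y_j\le-D$ becomes $e^{S_j}\le e^{-D}g_v(u_j)/g_v(u_0)$. There are at most $K+1$ choices of $u_0$. Thus, (3) and (4) give
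$$\mathbb P(F_v)\le(K+1)e^{-D}\sum_{j\ge1}e^{(\varepsilon+\delta)j}p_{j-1}\le\frac{C}{\ell^6\delta}\le\frac C{\ell^4}.\tag{5}$$

*Step 3: Fast paths are confined.* Fix $t\ge0$ and let $\tau=\theta t$. Call $v$ *exceptional* if $g_v(s)>e^{D-\tau}$. By (4), there are at most $\Lambda e^{\tau-D}/\delta\le\Lambda e^\tau$ exceptional nodes.

Suppose that $v$ is not exceptional, that $T_v\le t$, and that $F_v$ fails. The fastest path from $s$ to $v$ has final lag at most $\tau+\log g_v(s)\le D$. Its lags never drop by $D$ or more, so all of them are at most $2D$. Hence, they are $D$-confined.

A path $\gamma$ from $s$ determines its endpoint, and therefore its schedule. Let $E_\gamma$ be the confinement event for this schedule, expressed in terms of $\xi_1,\dots,\xi_j$, where $j=|\gamma|$. Let $\nu=\max\{i:S_i\le\tau\}$, which is Poisson with mean $\tau$. Conditioning on $\xi_1,\dots,\xi_j$ shows that
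$$\mathbb E[e^{S_j};S_j\le\tau,\,E_\gamma]=e^\tau\,\mathbb P(E_\gamma,\ \nu=j).$$
Summing (2) over all paths from $s$ to $\mathcal V$, we get
$$\sum_{v\text{ not exceptional}}\mathbb P(T_v\le t,\,F_v^c)\le\Lambda e^\tau\,\Sigma,\qquad\Sigma:=\sum_{j\ge1}e^{\varepsilon j}\sup_{|\gamma|=j}\mathbb P(E_\gamma,\ \nu=j).\tag{6}$$

*Step 4: $\Sigma$ is bounded.* If $\varepsilon\tau\le1$, then $\Sigma\le\mathbb E[e^{\varepsilon\nu}]\le e^2$. Assume that $\varepsilon\tau>1$. Define $\zeta>0$ by $(1-2\zeta)(\varepsilon+2\delta)=\varepsilon+\delta$, and note that $\zeta$ does not depend on $K$. Let $m=\lfloor(1-2\zeta)\tau\rfloor$ and
$$G=\{|\nu-\tau|\le4\tau\sqrt\varepsilon\}\cap\{S_m\le(1-\zeta)\tau\}.$$
For large $K$, the Chernoff bounds for Poisson variables give
$$\mathbb P(G^c)\le2e^{-16\varepsilon\tau/3}+e^{-\zeta^2\tau/2}\le3e^{-5\varepsilon\tau}.$$
Also, $\mathbb E[e^{2\varepsilon\nu}]\le e^{3\varepsilon\tau}$. By the Cauchy–Schwarz inequality, $G^c$ contributes at most $\mathbb E[e^{\varepsilon\nu};G^c]\le\sqrt3$ to $\Sigma$.

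On $G$, only values with $|j-\tau|\le4\tau\sqrt\varepsilon$ occur, and these satisfy $j\ge m$. The event $E_\gamma$ implies confinement of the first $m$ steps, which has probability at most $p_m\le Ce^{-(\varepsilon+\delta)\tau}$. Given these steps, with $S_m\le(1-\zeta)\tau$, the variable $\nu-m$ is Poisson with mean at least $\zeta\tau$. Each of its values therefore has probability at most $(\zeta\tau)^{-1/2}$. The contribution of $G$ is thus at most
$$(8\tau\sqrt\varepsilon+1)\,e^{\varepsilon\tau(1+4\sqrt\varepsilon)}\,\frac{p_m}{\sqrt{\zeta\tau}}\le C\sqrt{\varepsilon\tau}\,e^{-\delta\tau/2}\le C,$$
since $\delta/\varepsilon$ is constant.

*Step 5: Integration.* Adding the exceptional nodes to (5) and (6), we find a constant $C_1$ such that
$$\frac1N\sum_{v\in\mathcal V}\mathbb P(T_v\le t)\le\frac C{\ell^4}+\frac{C_1\Lambda}Ne^{\theta t}\qquad\text{for all }t\ge0.$$
Let $t_*=\theta^{-1}\log(N/(C_1\Lambda))$. If $t_*\le0$, the theorem holds trivially for a large enough $C$. Otherwise, integrating $\mathbb P(T_v>t)$ over $[0,t_*]$ gives
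$$\frac1N\sum_{v\in\mathcal V}\Delta_v\ge(1-C\ell^{-4})t_*-\theta^{-1}.$$
Finally, $(1-C\ell^{-4})e^{\varepsilon}\ge1+(1-\eta)\pi^2/(2\ell^2)$ for large $K$. ∎

### C. Version Age in Hierarchies of Any Depth

A deep node of a $k$-hierarchy may have far more than $k$ upstream nodes. We therefore apply Theorem 1 to a limited number of levels at a time.

**Theorem 2.** *For every $\eta\in(0,1)$ and $\lambda_s>0$, there are $k_0$ and $C$ such that, for all $k\ge k_0$ and $n\ge1$,*
$$\Delta^*(n,k)\ge\log n+(1-\eta)\frac{\pi^2\log n}{2\log^2k}-C.$$

**Proof:** Assume $k\ge\lambda_s$. Let $L=\log k$ and $d=\lceil L^4\rceil$, and define $\theta_1<\theta_2$ by
$$\frac1{\theta_1}=1+\Big(1-\frac\eta2\Big)\frac{\pi^2}{2L^2},\qquad\frac1{\theta_2}=1+(1-\eta)\frac{\pi^2}{2L^2}.$$
Then $\delta:=\theta_2-\theta_1$ has order $L^{-2}$. For a cluster $c$, possibly the root, and a node or cluster $x$ below it, let $a(c,x)$ be the expected least delay of a path from $c$ to $x$.

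Keep only the $d$ levels of descendants of $c$, and merge $c$ into one source. Parallel links combine by adding their rates. The new source has rate at most $k$, and every node has at most $kd$ upstream nodes. Note that $\log(kd)/L\to1$. Applying Theorem 1, with $\eta/4$, to the set of nodes with $a(c,v)\le t$ gives
$$\#\{v\text{ within }d\text{ levels below }c:\ a(c,v)\le t\}\le Cke^{\theta_1t}.\tag{7}$$
When $c$ is the root, the factor $k$ can be replaced by $\lambda_s$. The same bound holds for the number of clusters $c'$ exactly $d$ levels below $c$ with $a(c,c')\le t$. To see this, merge each such cluster into one node.

A path from $c$ to such a $c'$ has at least $d$ links after its last node in $c$. By (2), applied to the first $d$ of these, the probability that any such path has delay at most $d/4$ is at most $k(d/4)^d/d!\le k(e/4)^d\le1/2$. Hence, $a(c,c')\ge d/8$.

Integrating the two counting bounds against $\theta_2e^{-\theta_2t}\,dt$ yields, for large $k$,
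$$\sum_ve^{-\theta_2a(c,v)}\le\frac{Ck}\delta,\qquad\sum_{c'}e^{-\theta_2a(c,c')}\le\frac{Ck}\delta e^{-\delta d/8}\le k^{-2}.$$

Now let $v$ lie in one of the levels $id+1,\dots,(i+1)d$. Every path from $s$ to $v$ passes, in order, through the ancestor clusters $c_0,\dots,c_i$ at levels $0,d,\dots,id$. Therefore,
$$\Delta_v\ge a(c_0,c_1)+\dots+a(c_{i-1},c_i)+a(c_i,v).$$
The sum of $e^{-\theta_2\Delta_v}$ over all nodes deeper than level $d$ is thus at most $(Ck/\delta)\sum_{i\ge1}k^{-2i}\le1$.

Together with (7) at the root, this shows that at most $Ce^{\theta_2t}$ nodes of the network have $\Delta_v\le t$. The $j$th smallest age is therefore at least $(\log j-C)/\theta_2$. Averaging over $j$ and using $\log n!\ge n\log n-n$ completes the proof. ∎

## IV. Version Age in Hierarchies with Shared Cluster Heads

We now construct a hierarchy that attains the bound of Theorem 2. Only its top and bottom clusters gossip internally, and the number of clusters grows by a factor of $e$ per level on average.

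### A. The Network

Let $L=\log k$, $\kappa=\lfloor k/L^3\rfloor$ and, in this section, $\ell=\log\kappa$. Set $b_1=\ell$. For $i\ge2$, set $b_i=3$ if $b_2\cdots b_{i-1}\le e^{i-2}$, and $b_i=2$ otherwise. By induction,
$$|\log(b_2\cdots b_i)-(i-1)|\le\tfrac12.\tag{8}$$
The network has stages $0,\dots,J+1$.

- **Top.** Stage $0$ is one fully connected cluster of $\kappa$ nodes, with link rate $(1-1/\ell)/\kappa$. The source updates each of its nodes at rate $\lambda_s/\kappa$.
- **Relays.** Stages $1,\dots,J$ consist of clusters of $\kappa$ nodes with no internal links. Stage $1$ has one cluster. For $2\le i\le J$, each cluster of stage $i-1$ has $b_i$ children. For $1\le i\le J$, each node of stage $i$ is updated by every node of its parent cluster at rate $1/(b_i\kappa)$.
- **Leaves.** Each cluster of stage $J$ has one child, which is fully connected, has $k$ nodes and has link rate $1/k$. Every node of the parent updates every node of this child at rate $1/k$.

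Every node has total rate at most $1$. We fix a branch and denote its clusters by $V_0,\dots,V_{J+1}$.

The first lemma is the standard exploration of a complete graph, as in [19].

**Lemma 2.** *Consider a fully connected cluster of $m\ge8$ nodes with link rate $x/m$, where $1-1/\log m\le x\le1$. Let $\sigma_j$ be the $j$th smallest passage time from a given node to the nodes of the cluster. There is a random variable $M$ with $\mathbb E[M]\le C$ such that $\sigma_j\le M+\log j$ for all $j\le m/2$. Also, $\mathbb E[\sigma_m]=O(\log m)$. The same holds for passage times to a given node.*

**Proof:** The increments $\sigma_{i+1}-\sigma_i$ are independent exponentials with means $x^{-1}\big(\frac1i+\frac1{m-i}\big)$. This gives the bound on $\mathbb E[\sigma_m]$. For $j\le m/2$, it gives $\mathbb E[\sigma_j]\le\log j+C$ and $\operatorname{Var}(\sigma_j)\le C$. Take $M=C+\max_{j\le m/2}|\sigma_j-\mathbb E[\sigma_j]|$ and apply Doob's inequality. ∎

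**Lemma 3.** *Let $B\ge\log_2\kappa$ and $i+B\le J$. The time $R$ needed to reach all of $V_{i+B}$ from a given node of $V_i$ satisfies $(\mathbb E[R^2])^{1/2}=O(B\ell^2)$.*

**Proof:** Given $m$ reached nodes of $V_{j-1}$, the least delays from this set to the nodes of $V_j$ are independent exponentials of rate $m/(b_j\kappa)$. The time to reach $m'=\min(2m,\kappa)$ nodes of $V_j$ therefore has root mean square at most
$$\sqrt2\,\frac{b_j\kappa}m\sum_{r=0}^{m'-1}\frac1{\kappa-r}=O(b_j\ell)=O(\ell^2).$$
Apply this at each of the $B$ stages and use Minkowski's inequality. ∎

### B. Version Age Across the Relay Stages

Call a cluster *ready at time $a$* if it has a subset $U$, and numbers $t_u\in[\ell/3,2\ell/3]$ for $u\in U$, such that
$$T_u\le a+t_u\ \text{ for all }u\in U,\qquad\sum_{u\in U}e^{-t_u}\ge1.$$
By discarding nodes, we may assume that the sum is at most $2$. The random data $a$, $U$ and $(t_u)$ will always depend only on the delays of links that end in the cluster or above it.

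**Lemma 4.** *For every $\eta\in(0,1)$, there is $A\ge1$ such that the following holds for large $\kappa$. Let $A\ell^2\le B\le3A\ell^2$ and $i_0+B\le J$. If $V_{i_0}$ is ready at time $a$, then $V_{i_0+B}$ is ready at a time $a'$ with*
$$\mathbb E[a'-a]\le\sum_{i=i_0+1}^{i_0+B}\log b_i+(1+\eta)\frac{\pi^2B}{2\ell^2}.$$

**Proof:** Condition on all links that end in or above $V_{i_0}$. Renumber the stages of the block as $0,\dots,B$, and let $\beta_i=\sum_{j\le i}\log b_j$ in this numbering. By (8), $|\beta_i-i|\le2\log\ell$. Choose $0<\zeta\le1/20$ with $(1-4\zeta)^{-2}\le1+\eta/4$, and set
$$\omega=\Big(1+\frac\eta2\Big)\frac{\pi^2B}{2\ell^2}.$$

Consider paths $(u_0,u_1,\dots)$ with $u_0\in U$ and $u_i\in V_i$. Their lags are now defined as
$$y_i=t_{u_0}+X_1+\dots+X_i-\beta_i.$$
A path is *admissible* if all its lags lie in $[\zeta\ell,(1-\zeta)\ell]$. It is *good* if, in addition, it has $B$ links and $y_B\in[2\ell/5,3\ell/5]$. Give a good path the weight $e^{-y_B}$, and let $Z$ be the total weight of all good paths.

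*Step 1: The mean of $Z$.* Stage $i$ offers $\kappa$ nodes, a delay density $(b_i\kappa)^{-1}e^{-x/(b_i\kappa)}$, and a weight factor $b_ie^{-x}$. The product of the three is $e^{-x}e^{-x/(b_i\kappa)}$. Hence,
$$\mathbb E[Z]=\sum_{u\in U}e^{-t_u}\,\mathbb E\Big[e^{-\sum_i\xi_i/(b_i\kappa)};\ (t_u+S_i-\beta_i)_{i\le B}\text{ is good}\Big].$$
On this event $S_B=O(\ell^2)$, so the exponential factor is at least $1/2$.

Start a Brownian motion in $[1/3,2/3]$, and require it to stay in $(2\zeta,1-2\zeta)$ until time $B/\ell^2$ and to end in $(0.45,0.55)$. By (B3), we can fix $A\ge1/\eta$ so that this has probability at least $5e^{-\omega}$. Since $\omega$ is now bounded, (B1) shows that the sequence above is good with probability at least $4e^{-\omega}$ for large $\kappa$. Thus,
$$\mathbb E[Z]\ge2e^{-\omega},\tag{9}$$
which is bounded away from zero.

*Step 2: Intersecting paths.* Each link into stage $i$ satisfies $b_i\mathbb E[e^{-X}]\le1/\kappa$. Suppose that a path has lag $y$ at some stage. Summed over its continuations to a prescribed node of a later stage $i$, the expectation of $e^{-y_i}$ is at most $e^{-y}/\kappa$. The expected number of these continuations with $y_i\le(1-\zeta)\ell$ is therefore at most $\kappa^{-\zeta}e^{-y}$.

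Fix a path $\gamma=(u_0,\dots,u_B)$ and condition on its delays. Let $M_i$ be the conditional expected number of admissible paths that end at $u_i$. Let $N_i$ count, in the same sense, those whose last link is not on $\gamma$. Then $M_0=1$ and $M_i\le M_{i-1}+N_i$.

A path counted by $N_i$ either avoids $\gamma$ before stage $i$, or has a last earlier common node $u_{i'}$. In the second case, $e^{-y_{i'}}\le\kappa^{-\zeta}$. Its later links are off $\gamma$, so they are independent of its earlier links and of the conditioning. It follows that
$$N_i\le\kappa^{-\zeta}\Big(2+\kappa^{-\zeta}\sum_{i'<i}M_{i'}\Big).$$
Since $B\kappa^{-\zeta}\to0$, induction gives $N_i\le3\kappa^{-\zeta}$ and $M_i\le2$ for all $i\le B$. This has two consequences, conditionally on the delays of $\gamma$:

1. The expected number of other good paths ending at $u_B$ is at most $\sum_iN_i\le3B\kappa^{-\zeta}$. Here we classify paths by their last link off $\gamma$.
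2. The expected weight of the good paths that meet $\gamma$, including $\gamma$ itself, is at most $\kappa^{-\zeta}\sum_iM_i\le2(B+1)\kappa^{-\zeta}$. Here we classify paths by their last node on $\gamma$.

*Step 3: Concentration.* Disjoint paths are independent, so the second consequence gives $\operatorname{Var}(Z)\le2(B+1)\kappa^{-\zeta}\,\mathbb E[Z]$. Let $Z'$ be the weight of the good paths that share their endpoint with another good path. The first consequence gives $\mathbb E[Z']\le3B\kappa^{-\zeta}\,\mathbb E[Z]$. By (9) and the inequalities of Chebyshev and Markov,
$$\mathbb P(Z-Z'<e^{-\omega})=O(\ell^2\kappa^{-\zeta}).\tag{10}$$

If $Z-Z'\ge e^{-\omega}$, take the endpoints $v$ of the good paths not counted in $Z'$. They are distinct. Assign them the values $t_v=y_B-\omega$, which lie in $[\ell/3,2\ell/3]$. This shows that $V_B$ is ready at time $a'=a+\beta_B+\omega$.

Otherwise, apply Lemma 3 from a fixed node of $U$. Every node of $V_B$ is reached by time $a+2\ell/3+R$. Taking $t_v=2\ell/3$ for all $\kappa$ nodes shows that $V_B$ is ready at time $a'=a+R$. By (10) and the Cauchy–Schwarz inequality, this case adds $O(\ell^5\kappa^{-\zeta/2})$ to the mean. Hence, $\mathbb E[a'-a]\le\beta_B+\omega+1$ for large $\kappa$, which suffices because $A\ge1/\eta$. ∎

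### C. Version Age at the End Nodes

**Theorem 3.** *For every $\eta\in(0,1)$ and $\lambda_s>0$, there are $k_0$ and $C$ such that, for all $k\ge k_0$ and $n\ge1$,*
$$\Delta^*(n,k)\le\log n+(1+\eta)\frac{\pi^2\log n}{2\log^2k}+C.$$

**Proof:** Take $A$ from Lemma 4 with $\eta/2$, and first assume that $\log n\ge2AL^2$. Set $J=\lceil\log(n/k)\rceil+2$. By (8), the network has at least $n$ leaf nodes. For large $k$, we have $\lceil A\ell^2\rceil\le J\le\log n$, so the relay stages split into blocks of the lengths allowed in Lemma 4.

*Top cluster.* The source first reaches $V_0$ after a mean time $1/\lambda_s$. By Lemma 2, for $j\le\kappa/2$ the $j$th node is reached by time $M_0+\log j$, where $\mathbb E[M_0]\le C$. Give the nodes with $\kappa^{2/5}\le j\le\kappa^{3/5}$ the values $t_u=\log j+\log(\ell/6)$. The sum of $1/j$ over this range is at least $\ell/6$. Hence, $V_0$ is ready at time $M_0-\log(\ell/6)$.

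*Relay stages.* Apply Lemma 4 to each block. The term $-\log\ell$ cancels $\log b_1$. By (8) and $\ell/L\to1$, the cluster $V_J$ is ready at a time $a$ with
$$\mathbb E[a]\le J+(1+\eta)\frac{\pi^2J}{2L^2}+C.$$

*Leaf nodes.* Let $U$ and $(t_u)$ witness this readiness. Fix $v\in V_{J+1}$, and order the nodes of its cluster by their passage times to $v$. For each $u\in U$, consider the links from $u$ to the first $j_u=\lfloor ke^{-t_u}\rfloor$ nodes. Since $\frac12ke^{-t_u}\le j_u\le k/2$, all these links together have rate at least $1/2$. Their delays are independent of how they were selected, so the smallest delay $X$ has mean at most $2$.

If that link starts at $u$, then Lemma 2 gives
$$T_v\le a+t_u+X+M+\log j_u\le a+\log k+X+M.$$
Therefore, every leaf node has age at most
$$\Delta_0:=\log n+(1+\eta)\frac{\pi^2\log n}{2L^2}+C.$$

*Other nodes.* Any non-leaf cluster is first reached no later than the leaves below it, and so in mean time at most $\Delta_0$. Applying Lemma 3 over $\lceil\log_2\kappa\rceil$ stages shows that relay nodes at stage $\lceil\log_2\kappa\rceil$ or later have age at most $\Delta_0+O(L^3)$. Nodes at earlier stages have age $O(L^3)$, because all of $V_0$ is reached in mean time $O(\ell)$ and each further stage takes $O(\ell^2)$.

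*Exactly $n$ nodes.* List the clusters in depth-first order, with parents first, and keep the first $n$ nodes. Ages do not change, except possibly in the last cluster. Each node of that cluster has a link of rate at least $1/k$ from its parent cluster, and hence has age at most $\Delta_0+O(k)$.

At most $J+1$ retained non-leaf clusters lie on the branch of the last cluster. The others lie in complete subtrees, where there are at most twice as many relay clusters as leaf clusters. So at most $\kappa(2n/k+J+1)$ non-leaf nodes remain. As $n\ge e^{2L^2}$, we obtain
$$\bar\Delta\le\Delta_0+O(L^3)\Big(\frac{2\kappa}k+\frac{\kappa(J+1)}n\Big)+O\Big(\frac{k^2}n\Big)\le\Delta_0+C.$$

*Large clusters.* Finally, suppose that $\log n<2AL^2$, and let $k'=\lfloor\exp\sqrt{\log n/(2A)}\rfloor\le k$. If $k'\ge k_0$, the case already proved gives $\Delta^*(n,k)\le\Delta^*(n,k')\le\log n+C$. Otherwise, $n$ is bounded, and $n$ singleton clusters served directly by the source have the bounded age $n/\lambda_s$. ∎

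**Theorem 4.** *Fix $\lambda_s>0$, and let $k=k(n)$. As $n\to\infty$, we have $\Delta^*(n,k)=\log n+O(1)$ if and only if $\log k=\Omega(\sqrt{\log n})$. If $k\to\infty$ and $\log k=o(\sqrt{\log n})$, then*
$$\Delta^*(n,k)-\log n\sim\frac{\pi^2\log n}{2\log^2k}.$$

Theorem 4 follows by combining Theorems 2 and 3. For $k<k_0$, we use $\Delta^*(n,k)\ge\Delta^*(n,k_0)$.

## V. Version Age in Hierarchies with One Head per Cluster

In a single-headed hierarchy, every path into a cluster $c$ passes through $h(c)$. By (1),
$$\Delta_v=\Delta_{h(c)}+a_v,\qquad v\in c,\tag{11}$$
where $a_v$ is the mean passage time from $h(c)$ to $v$, and $\Delta_s=0$. The near-additivity observed in [8] is thus exact for every cluster topology. It makes losses accumulate from level to level.

**Theorem 5.** *For every $\eta\in(0,1)$ and $\lambda_s>0$, there are $k_0$ and $C$ such that every single-headed $k$-hierarchy with $n\ge k\ge k_0$ satisfies*
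$$\bar\Delta\ge\log n+(1-\eta)\frac{\log\log k}{2\log k}\log\frac nk-C.$$

**Proof:** Let $L=\log k$, $\varepsilon=(1-\eta)\log L/(2L)$ and $\theta=1-\varepsilon$. Let $\rho_c$ be the total rate from $h(c)$ into $c$, and let $\mu_v\le1$ be the total rate from $v$ into child clusters. We first show that, for an absolute constant $\zeta>0$ and large $k$,
$$\sum_{v\in c}\mu_ve^{-\theta a_v}\le(1-\zeta)\rho_c.\tag{12}$$

Let $G_v$ be the sum of $r(\gamma)$ over all paths from $h(c)$ to $v\in c$. View the rates as transition probabilities of a killed random walk, dividing those of the first step by $\rho_c$. This walk leaves $c$ at most once, so
$$\sum_{v\in c}G_v\mu_v\le\rho_c.\tag{13}$$

Let $Y$ be the passage time from $h(c)$ to $v$, and write $a=a_v$. By (2),
$$\mathbb P(Y\le t)\le G_v\max_{j\ge1}\frac{t^j}{j!}\le G_ve^t\min\{e^{-1},t^{-1/2}\}.$$
On the other hand, $\int_0^{a+1}\mathbb P(Y\le t)\,dt=\mathbb E[(a+1-Y)^+]\ge1$. Combining the two gives, with an absolute constant $C_0\ge1$,
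$$e^{-\theta a}\le G_v\,e^{\varepsilon a}\min\Big\{1-e^{-a-1},\ \frac{C_0}{\sqrt{a+1}}\Big\}.$$

Let $a_0=16C_0^2$. The function $C_0e^{\varepsilon a}/\sqrt{a+1}$ is log-convex. For large $k$, it is at most $1/2$ at both $a_0$ and $(1+\eta)L$, and hence between them. On $[0,a_0]$, the function $e^{\varepsilon a}(1-e^{-a-1})$ is bounded away from $1$, since $\varepsilon\to0$. Therefore, for some absolute $\zeta>0$, we have $e^{-\theta a_v}\le(1-2\zeta)G_v$ whenever $a_v\le(1+\eta)L$.

If instead $a_v>(1+\eta)L$, we use $a_v\ge1/\rho_c$ to get $\mu_ve^{-\theta a_v}\le\rho_ca_ve^{-\theta a_v}\le\zeta\rho_c/k$ for large $k$. There are at most $k$ such nodes, so (13) gives (12).

By (11) and (12), the sum of $\rho_ce^{-\theta\Delta_{h(c)}}$ over the clusters of a level is at most $1-\zeta$ times that of the previous level. The sum over all clusters is thus at most $\lambda_s/\zeta$. Let $w_c=|c|/n$ and $H=\sum_cw_c\log(1/w_c)\ge\log(n/k)$. Jensen's inequality gives
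$$\sum_cw_c\Big(\theta\Delta_{h(c)}+\log\frac1{\rho_c}\Big)\ge H-C.\tag{14}$$

When $i$ nodes of $c$ have been reached, the next is reached at rate at most $\rho_c+i$. Since $\rho_c\le\max(1,\lambda_s)$, it follows that
$$\frac1{|c|}\sum_{v\in c}a_v\ge\frac1{|c|}\sum_{j=1}^{|c|}\sum_{i=0}^{j-1}\frac1{\rho_c+i}\ge\frac1{\rho_c}+\log|c|-C.$$
Also, $1/\rho_c\ge\theta^{-1}\log(1/\rho_c)$, because $\theta\ge1/2$. Using (11) and (14), we conclude that
$$\bar\Delta\ge\frac H\theta+\sum_cw_c\log|c|-C=\log n+\Big(\frac1\theta-1\Big)H-C\ge\log n+\varepsilon\log\frac nk-C.\qquad∎$$

By Theorem 5, a single-headed hierarchy with age $\log n+O(1)$ must have $\log(n/k)=O(\log k/\log\log k)$, and hence $k=n^{1-o(1)}$. No choice of depth, cluster topology or rates avoids this.

## VI. Discussion & Conclusion

We optimized the version age over all fixed-rate hierarchies with clusters of at most $k$ nodes and downward links between clusters. For large $k$, the least relative loss compared with the fully connected network is asymptotically $\pi^2/(2\log^2k)$, apart from an additive constant. Clusters of size $e^{\Theta(\sqrt{\log n})}$ therefore mark the threshold for a bounded loss. With one head per cluster, the clusters must have size $n^{1-o(1)}$.

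Most levels of our design contain no gossip within clusters. The gain comes from the many parallel routes between consecutive clusters. Theorem 1 expresses the same effect without reference to clusters: the number of nodes that can influence a receiver limits the average freshness.

Several questions remain. Our estimates are asymptotic in $k$, and we do not give numerical values for $k_0$ or $C$. We have not shown that the constant in Theorem 5 is optimal. Finally, Theorem 2 does not allow links from a child cluster back to its parent, and it would be interesting to know whether the constant $\pi^2/2$ persists for all networks of treewidth at most $k$.
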